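# A Reservation-Value Proof of the Delegation and Verification Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Xiao and Vishnoi study a worker who can delegate a task to AI and pay to check the result. Their three main theorems describe the worker's optimal workflow, its effect on institutional worker quality, and the workers who cross a qualification standard. We give a short, self-contained proof of all three. The worker delegates exactly when the value of manual work is below a reservation value that depends on verification reliability but not on execution efficiency. Both workflow boundaries are then obtained by inverting functions of one variable. Under the original assumptions of institutional dominance and monotone detection, the two quality theorems follow from one identity and one lemma.

We make the required regularity explicit and correct some boundary cases of the printed statements. Thresholds can be infinite, two boundary equations apply only to delegating workers, and exact ties need care. If the institution bears none of the worker's cost, the quality-improvement theorem needs strictly monotone detection.

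## 1 Introduction

A worker with access to AI can do a task by hand, accept the AI's output, or check that output and redo the task on finding an error. The worker and the employer weigh errors against effort differently, so the worker's best choice may hurt the employer.

Huang, Xiao and Vishnoi [4] analyze this choice in terms of verification reliability $\alpha$ and execution efficiency $\beta$. They show that threshold curves divide the $(\alpha,\beta)$ plane into workflow regimes, quality regimes and compliance regimes. The technical obstacle is that the optimal checking effort depends implicitly on both abilities. We show that the workflow boundaries can be written down without finding this effort, and that the quality results need very little information about it.

**Related work.** The only earlier proof we know is that of [4, Sections 6.3–6.9]. It rests on four monotonicity lemmas, concerning the worker's optimized gain, the marginal value of checking, the institution's gain, and worker quality. We retain from [4] the model, the reduction to a binary delegation decision, and the test for positive effort by the slope at zero. Our Proposition 3.4 is an exact form of their observation that, under their assumptions, better detection benefits the institution as well as the worker. We use none of their lemmas.

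Our tools are classical. Passing between an affine maximization and a maximal ratio is the device of fractional programming [3], and our ratio is a reservation value in the spirit of Weitzman [8]. Adding two optimality inequalities is the basic argument of monotone comparative statics [6, 7], a theory that Lijo [5] applies to time spent checking AI output. Our continuity argument for the optimal effort is a special case of Berge's theorem [2]. Bartolucci and Vivo [1] obtain an explicit checking threshold for exponential detection in a queueing model.

**Our contributions.**

- We separate the two abilities: delegation occurs exactly when $M(\alpha)>m(\beta)$, for explicit functions $M$ and $m$. This proves the workflow theorem without auxiliary lemmas and gives formulas for both boundaries (Theorem 3.1).
- Under Assumptions 3.2 and 3.3, we express the institution's gain from checking as a nonnegative combination of two monotone quantities. This gives both quality theorems (Theorems 3.5 and 3.6), the first with a strictness condition when the institution bears no cost.
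- We list the differences from the printed statements, with counterexamples for the clauses that fail (Section 4.6).

The proofs use no envelope theorem, no implicit function theorem, and no derivative in $\alpha$ or $\beta$. They do not distinguish interior effort from maximal effort.

## 2 Model

**Actions and utilities.** The worker chooses a delegation probability $d\in[0,1]$ and a verification effort $s\in[0,1]$. The worker and the AI succeed with probabilities $p_w$ and $p_a$, and we put $q=1-p_a$. An AI error is detected with probability $\phi(s;\alpha)$. Manual execution, AI execution and verification have nonnegative costs $C_w(\beta)$, $C_a$ and $C_v(s)$. The success probability and expected cost are

$$p=(1-d)p_w+d(p_a+q\phi p_w),\qquad \mathrm{cost}=(1-d)C_w+d(C_a+C_v+q\phi C_w).$$

For nonnegative $b_W,\ell_W,b_I,\ell_I,\xi$, the worker and the institution receive

$$U_W=(b_W+\ell_W)p-\ell_W-\mathrm{cost},\qquad U_I=(b_I+\ell_I)p-\ell_I-\xi\,\mathrm{cost}.$$

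**Worker quality.** The action $(d^\star,s^\star)$ maximizes $U_W$. We choose $(0,0)$ whenever it is optimal. Quality is $Q=U_I(d^\star,s^\star)$, and the no-AI baseline is $Q_0=U_I(0,0)$.

**Regularity.** Reliability $\alpha$ ranges over $[0,\infty)$. Efficiency $\beta$ ranges over an interval on which $U_W(0,0)\ge0$, as required in [4]. Throughout we assume the following.

- $C_w$ is continuous and strictly decreasing.
- $C_v$ is continuously differentiable, convex and strictly increasing, with $C_v(0)=0$.
- $\phi$ is jointly continuous, with $\phi(0;\alpha)=0$. As a function of $s$, it is either identically zero, or increasing, continuously differentiable and strictly concave.
- $\phi(s;\alpha)$ is strictly increasing in $\alpha$ for $s>0$. The slope $\lambda(\alpha)=\partial_s\phi(0;\alpha)$ is continuous and strictly increasing.

The model section of [4] describes the dependence on $\alpha$ through the examples $1-e^{-\alpha s}$ and $1-1/(1+\alpha s)$. Both satisfy these conditions. Section 4.6 explains why a condition on $\lambda$ is needed.

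**Thresholds.** For a continuous nondecreasing $G:[0,\infty)\to\mathbb R$, put

$$\operatorname{root}G=\sup\{\alpha\ge0:G(\alpha)\le0\},\qquad \sup\emptyset=-\infty.$$

Then $G(\alpha)>0$ if and only if $\alpha>\operatorname{root}G$. A finite root is the largest zero of $G$, and raising $G$ can only lower the root. The root is infinite exactly when $G$ is always positive or never positive.

## 3 Theoretical results

The theorems and assumptions carry the same numbers as their counterparts in [4]. All parameters other than $\alpha$ and $\beta$ are fixed.

**Characterization of worker action.** Up to the common constant $-\ell_W$, manual work and unchecked delegation are worth

$$m(\beta)=(b_W+\ell_W)p_w-C_w(\beta),\qquad a=(b_W+\ell_W)p_a-C_a$$

to the worker. The function $m$ is continuous, strictly increasing and nonnegative. Let $t$ solve $m(t)=a$. If there is no solution, read $\beta<t$ as $m(\beta)<a$, and $\beta\ge t$ as its negation.

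For $X\in\{W,I\}$, let $f_X(s)=U_X(1,s)-U_X(0,0)$ be the gain from delegation. The verification surplus is

$$\Phi(s;\alpha,\beta)=q\,m(\beta)\,\phi(s;\alpha)-C_v(s).$$

It is strictly concave in $s$ or equal to $-C_v$, so it has a unique maximizer $s^\dagger(\alpha,\beta)$. Our main object is the *reservation value*

$$M(\alpha)=\max_{s\in[0,1]}R(s;\alpha),\qquad R(s;\alpha)=\frac{a-C_v(s)}{1-q\phi(s;\alpha)}.$$

The denominator is positive: for $s>0$, the probability $\phi$ is strictly increasing in $\alpha$, so it never equals $1$.

**Theorem 3.1 (Optimal workflow).** *Define*

$$\psi_0(\beta)=\operatorname{root}\big(M-m(\beta)\big),\qquad \psi_1(\beta)=\operatorname{root}\big(q\,m(\beta)\lambda-C_v'(0)\big).$$

*Then $\psi_0$ is nondecreasing and $\psi_1$ is nonincreasing. On the set where it is finite, each is continuous and satisfies its boundary equation:*

$$f_W(s^\dagger)=0\ \text{ at }\alpha=\psi_0(\beta),\qquad \partial_s\Phi(0)=0\ \text{ at }\alpha=\psi_1(\beta).$$

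*On these sets $\psi_0$ is strictly increasing, and $\psi_1$ is strictly decreasing if $C_v'(0)>0$. The optimal action is:*

- ***(Manual work)*** *$(0,0)$ if $\beta\ge t$ and $\alpha\le\psi_0(\beta)$;*
- ***(Pure delegation)*** *$(1,0)$ if $\beta<t$ and $\alpha\le\psi_1(\beta)$;*
- ***(Verified delegation)*** *$(1,s^\dagger)$, with $s^\dagger>0$, otherwise.*

*When $\alpha$ equals the threshold in either of the first two cases, $(1,s^\dagger)$ is also optimal.*

By the last sentence, the list in [4], which uses strict inequalities for $\alpha$, also gives an optimal action everywhere.

**Worker quality under AI assistance.** The remaining results use the two assumptions of [4].

**Assumption 3.2 (Institutional dominance).** $\kappa:=(b_I+\ell_I)-\xi(b_W+\ell_W)>0$.

**Assumption 3.3 (Monotone detection).** $\phi(s^\dagger(\alpha,\beta);\alpha)$ is nondecreasing in $\alpha$.

**Proposition 3.4 (Institutional value of checking).** *For every $s$,*

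$$U_I(1,s)-U_I(1,0)=\xi\,\Phi(s)+\kappa p_w\,q\phi(s).$$

**Theorem 3.5 (Quality relative to no AI).** *Suppose Assumptions 3.2 and 3.3 hold. If $\xi=0$, suppose also that the increase in Assumption 3.3 is strict for $\alpha>\psi_1(\beta)$. There is an extended-real function $\psi\ge\psi_0$, continuous on the set where it is finite, such that:*

- ***(Improved)*** *$Q>Q_0$ if and only if $\alpha>\psi(\beta)$;*
- ***(Unchanged)*** *$Q=Q_0$ if and only if ($\beta\ge t$ and $\alpha\le\psi_0(\beta)$), or $\alpha=\psi(\beta)$, or ($f_I(0)=0$ and $\alpha\le\psi_1(\beta)$);*
- ***(Degraded)*** *$Q<Q_0$ otherwise.*

*If $\psi_0(\beta)<\psi(\beta)<\infty$, then $d^\star=1$ and $f_I(s^\star)=0$ at $\alpha=\psi(\beta)$.*

Since $f_I(0)=(b_I+\ell_I)(p_a-p_w)+\xi(C_w(\beta)-C_a)$, the clause $f_I(0)=0$ concerns at most one $\beta$ when $\xi>0$.

Next fix a qualification standard $\tau$, and let $t_\tau$ solve $Q_0=\tau$. If there is no unique solution, read $\beta<t_\tau$ as $Q_0<\tau$ and $\beta>t_\tau$ as $Q_0>\tau$. Write $Q_1=U_I(1,s^\dagger)$, which equals $Q$ for every worker who delegates.

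**Theorem 3.6 (Upgraded and downgraded workers).** *Under Assumptions 3.2 and 3.3, there is a nonincreasing extended-real function $\psi_\tau$, with $Q_1(\psi_\tau(\beta),\beta)=\tau$ wherever it is finite, such that:*

- ***(Compliance gain)*** *$Q_0<\tau<Q$ if and only if*
$$\big(\beta<\min\{t,t_\tau\},\ \alpha>\psi_\tau(\beta)\big)\quad\text{or}\quad\big(t\le\beta<t_\tau,\ \alpha>\max\{\psi_0(\beta),\psi_\tau(\beta)\}\big);$$
- ***(Compliance loss)*** *$Q<\tau<Q_0$ if and only if*
$$\big(t_\tau<\beta<t,\ \alpha<\psi_\tau(\beta)\big)\quad\text{or}\quad\big(\beta>t_\tau,\ \beta\ge t,\ \psi_0(\beta)<\alpha<\psi_\tau(\beta)\big).$$

### 3.1 Overview of the proofs

**To Theorem 3.1.** A detected error returns the worker to the start of the task. Imagine sending the task back to the AI each time this happens. The value of that policy solves $R=a-C_v+q\phi R$, which is our ratio. Delegating once beats manual work exactly when delegating repeatedly does. The repeated policy involves no manual work, so its value does not depend on $\beta$.

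**To Theorems 3.5 and 3.6.** Put

$$V=\max_s\Phi(s),\qquad r=q\phi(s^\dagger),\qquad J=\xi V+\kappa p_w r.$$

Here $V$ is the worker's gain from optimal checking, and $r$ is the probability of redoing a delegated task. By Proposition 3.4, $J$ is the institution's gain from that checking. Both theorems follow from one lemma.

**Lemma 3.7 (Gains from checking).** *Under Assumptions 3.2 and 3.3, each $K\in\{V,J\}$ is continuous, nondecreasing in $\alpha$ and in $\beta$, and zero for $\alpha\le\psi_1(\beta)$. Under the hypotheses of Theorem 3.5, also*

$$K(\alpha',\beta)>K(\alpha,\beta)\quad\text{whenever }\alpha'>\max\{\alpha,\psi_1(\beta)\}.$$

## 4 Proofs and details from Section 3

### 4.1 Explicit forms of the utilities

Substituting the definitions gives $U_X(d,s)=U_X(0,0)+d\,f_X(s)$ and

$$f_W(s)=a-m+\Phi(s)=\big(1-q\phi(s)\big)\big(R(s;\alpha)-m\big).\tag{1}$$

Hence the worker chooses $(1,s^\dagger)$ if $f_W(s^\dagger)>0$, and $(0,0)$ otherwise. Likewise,

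$$U_I(1,s)-U_I(1,0)=\big((b_I+\ell_I)p_w-\xi C_w\big)q\phi(s)-\xi C_v(s).$$

The coefficient of $q\phi(s)$ equals $\xi m+\kappa p_w$. This proves Proposition 3.4. ∎

### 4.2 Proof of Theorem 3.1: Optimal workflow

**Whether to delegate.** By (1), $f_W(s^\dagger)=\max_s f_W(s)$ has the same sign as $M(\alpha)-m(\beta)$, zero included.

The function $M$ is continuous, being a maximum of a jointly continuous function over $[0,1]$, and $M\ge R(0;\alpha)=a$. Suppose $M(\alpha)>a$, and let $s$ attain the maximum. Then $q>0$, $s>0$ and $a-C_v(s)>0$, since otherwise $R(s;\alpha)\le a-C_v(s)\le a$. Therefore

$$M(\alpha')\ge R(s;\alpha')>R(s;\alpha)=M(\alpha)\quad\text{for all }\alpha'>\alpha.$$

So $M$ is strictly increasing, apart from a possible initial interval on which it equals $a$.

Thus the worker delegates if and only if $\alpha>\psi_0(\beta)$, and $\psi_0$ is nondecreasing. For $\beta<t$ we have $m<a\le M$, so $\psi_0=-\infty$. Wherever $\psi_0$ is finite,

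$$\psi_0(\beta)=M^{-1}(m(\beta)),\tag{2}$$

where $M^{-1}$ inverts the strictly increasing branch of $M$.

**Whether to verify.** By concavity and uniqueness, $s^\dagger>0$ if and only if $\partial_s\Phi(0)=qm\lambda(\alpha)-C_v'(0)>0$, that is, $\alpha>\psi_1(\beta)$. This slope is nondecreasing in $\beta$, so $\psi_1$ is nonincreasing. Wherever $\psi_1$ is finite, we have $qm>0$ and

$$\psi_1(\beta)=\lambda^{-1}\!\left(\frac{C_v'(0)}{q\,m(\beta)}\right).\tag{3}$$

**Conclusion.** A continuous strictly increasing function on an interval has a continuous strictly increasing inverse. So (2) and (3) give the continuity, the strict monotonicity and the boundary equations.

A worker with $\beta<t$ always delegates, and verifies exactly when $\alpha>\psi_1$. A worker with $\beta\ge t$ delegates exactly when $\alpha>\psi_0$, and then $f_W(s^\dagger)>0\ge f_W(0)$ forces $s^\dagger>0$. In both threshold cases $f_W(s^\dagger)\ge0$, so $(1,s^\dagger)$ is optimal. ∎

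### 4.3 Proof of Theorem 3.5: Quality relative to no AI

We have $Q-Q_0=d^\star f_I(s^\dagger)$, so quality improves exactly when both parties gain from delegation. Accordingly, set

$$H=\min\{f_W(s^\dagger),f_I(s^\dagger)\}=\min\{f_W(0)+V,\ f_I(0)+J\},\qquad \psi(\beta)=\operatorname{root}H(\cdot,\beta).$$

Neither $f_W(0)$ nor $f_I(0)$ depends on $\alpha$. By Lemma 3.7, $H$ is continuous, constant in $\alpha$ up to $\psi_1$, and strictly increasing afterwards. Hence

$$\alpha>\psi\iff H>0,\qquad\quad \alpha<\psi\iff H<0\ \text{ or }\ (H=0\text{ and }\alpha<\psi_1).\tag{4}$$

**Regimes.** The first equivalence is the improved case. Manual workers are unchanged. For a delegating worker, $Q-Q_0$ has the sign of $H$. If this sign is zero, (4) gives $\alpha=\psi$ or $\alpha<\psi_1$, and in the latter case $f_I(0)=f_I(s^\dagger)=0$. Conversely, $\alpha=\psi$ gives $H=0$, while $f_I(0)=0$ and $\alpha\le\psi_1$ give $f_I(s^\dagger)=0$. Either way $Q=Q_0$. All remaining workers are degraded.

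Since $H\le f_W(s^\dagger)$, we have $\psi\ge\psi_0$. If $\psi_0<\psi<\infty$, the worker at $\alpha=\psi$ delegates and has $H=0$, so $f_I(s^\star)=0$.

**Continuity.** Restrict to the set of $\beta$ where $\psi$ is finite. Applying (4) at $\alpha=\psi$ shows $\psi_1\le\psi<\infty$, so $qm>0$. For fixed $\alpha\ge0$, (4) now reads

$$\psi(\beta)<\alpha\iff H(\alpha,\beta)>0,$$

$$\psi(\beta)>\alpha\iff H(\alpha,\beta)<0\ \text{ or }\ q\,m(\beta)\lambda(\alpha)<C_v'(0).$$

Both conditions are open in $\beta$, so $\psi$ is continuous on this set. ∎

### 4.4 Proof of Theorem 3.6: Upgraded and downgraded workers

We have $Q_1=U_I(1,0)+J$, where $U_I(1,0)$ depends on neither ability. By Lemma 3.7, $Q_1$ is continuous and nondecreasing in both. Put

$$\rho^+(\beta)=\operatorname{root}\big(Q_1(\cdot,\beta)-\tau\big),\qquad \rho^-(\beta)=\min\big\{\rho^+(\beta),\ \inf\{\alpha\ge0:Q_1(\alpha,\beta)\ge\tau\}\big\},$$

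with $\inf\emptyset=\infty$. Both functions are nonincreasing. When finite, they are respectively the largest and smallest solutions of $Q_1=\tau$. Moreover, $Q_1>\tau$ if and only if $\alpha>\rho^+$, and $Q_1<\tau$ if and only if $\alpha<\rho^-$.

Let $\psi_\tau=\rho^+$ where $Q_0<\tau$, and $\psi_\tau=\rho^-$ elsewhere. This function is nonincreasing, because $Q_0$ is nondecreasing in $\beta$ and $\rho^-\le\rho^+$.

Only a delegating worker can cross the standard. So gain means $\beta<t_\tau$ and $\alpha>\max\{\psi_0,\psi_\tau\}$, while loss means $\beta>t_\tau$ and $\psi_0<\alpha<\psi_\tau$. Since $\psi_0=-\infty$ for $\beta<t$, these are the stated conditions. ∎

### 4.5 Proof of Lemma 3.7: Gains from checking

Along a convergent sequence of ability pairs, every limit point of the maximizers of $\Phi$ is a maximizer at the limit. By compactness and uniqueness, $s^\dagger$ is continuous. Hence so are $V$, $r$ and $J$. All three vanish for $\alpha\le\psi_1$, where $s^\dagger=0$.

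For fixed $s$, $\Phi$ is nondecreasing in both abilities, so its maximum $V$ is too. Assumption 3.3 makes $r$ nondecreasing in $\alpha$. Now fix $\alpha$, take $\beta<\beta'$, and mark quantities at $\beta'$ with a prime. The optimal efforts $s$ and $s'$ satisfy

$$mr-C_v(s)\ge mr'-C_v(s'),\qquad m'r'-C_v(s')\ge m'r-C_v(s).$$

Adding gives $(m'-m)(r'-r)\ge0$, so $r'\ge r$. Since $\xi\ge0$ and $\kappa>0$, the function $J=\xi V+\kappa p_wr$ is nondecreasing in both abilities.

Finally, fix $\beta$ and let $\alpha'>\max\{\alpha,\psi_1\}$. Then $s^\dagger(\alpha')>0$, so $qm>0$ and hence $p_w>0$. Let $s=s^\dagger(\alpha)$.

- If $s>0$, then $V(\alpha')\ge\Phi(s;\alpha')>\Phi(s;\alpha)=V(\alpha)$.
- If $s=0$, uniqueness of the maximizer gives $V(\alpha')>\Phi(0;\alpha')=0=V(\alpha)$.

The strict increase of $J$ follows from that of $V$ when $\xi>0$, and from the assumed strict increase of $r$ when $\xi=0$. ∎

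### 4.6 Comparison with the printed statements

The proofs are now complete. This subsection explains where our wording differs from that of [4]. Several examples use its default instance:

$$(b_W,\ell_W,b_I,\ell_I,\xi,\tau,p_a,C_a,p_w)=(8,6,14,12,0.3,6.4,0.65,0,0.75),$$

with $C_v=s$, $C_w=5(1-\beta)$ and $\phi=1-1/(1+2\alpha s)$. We take $\beta\in[0.1,1]$. Here $m=5.5+5\beta$, $a=9.1$ and $t=0.72$. Assumption 3.3 holds because

$$1+2\alpha s^\dagger=\min\big\{1+2\alpha,\ \max\{1,\sqrt{2\alpha qm}\}\big\}$$

is nondecreasing in $\alpha$.

**Infinite thresholds.** The thresholds in [4] are stated to be real. Change $C_a$ to $3$. Then $t=0.12$ and $M\le6.1/0.65<10.5=m(1)$. At $\beta=1$, the equation $f_W(s^\dagger)=0$ therefore has no solution.

Formulas (2) and (3) show when real thresholds exist. Take exponential or inverse-linear detection, with $0<p_a<1$ and $a,m>0$. Then $\lambda$ has range $[0,\infty)$, so $\psi_1$ is finite. Also $M(0)=a$ and $M<a/p_a$, and letting $\alpha\to\infty$ and then $s\to0$ in $R$ shows that $M$ has range $[a,a/p_a)$. So for $\beta\ge t$, $\psi_0$ is finite exactly when $m<a/p_a$. This always holds if $C_a=0$ and $p_w<1$.

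**The two quality boundary equations.** In [4], the conditions $d^\star=1$, $f_I(s^\star)=0$ on $\psi$, and $Q=\tau$ on $\psi_\tau$, are asserted for every $\beta$. Take the default instance at $\beta=1$, and put $\delta=p(1,s)-p_w$. Then $f_W=14\delta-s$ and $f_I=26\delta-0.3s$. Since $f_W(0)<0$, the inequality $f_W(s)\ge0$ forces $\delta\ge s/14>0$, and so $f_I(s)>0$. Thus every delegating worker is improved, and $Q\ge Q_0=7.5>\tau$ for all $\alpha$. Neither printed condition has a solution, under any tie-breaking rule.

**Worker ties.** Theorem 3.1 of [4] assigns the indifferent workers with $\beta=t$ and $\alpha<\psi_0(t)$ to manual work, whereas its proof overview has indifferent workers delegate. We use manual work throughout. This accounts for the differences between weak and strict inequalities at $\beta=t$ and $\alpha=\psi_0$.

**Institutional ties.** Change $\xi$ to $1$ in the default instance, so that $\kappa=12$. At $\beta=0.48<t$ we have $f_I(0)=0$ and $\psi_1>0$. A whole interval of pure delegators is unchanged, while the printed statement allows only one value of $\alpha$. The extra clause in Theorem 3.5 is therefore needed.

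**Strictness when $\xi=0$.** Let $C_v(s)=s$, and let $\phi(\cdot;\alpha)$ be the inverse, restricted to $s\in[0,1]$, of

$$\sigma(x)=x+x^2+\frac1{1+\alpha}\int_0^x\big(y-\tfrac12\big)^2\,dy,\qquad x\in[0,1].$$

This function is strictly increasing and strictly convex, and the conditions of Section 2 hold. A delegating worker maximizes $qmx-\sigma(x)$ subject to $\sigma(x)\le1$. As $\alpha$ grows, $\sigma'$ weakly falls and the feasible interval grows, so Assumption 3.3 holds.

Take $p_a=1/2$, $p_w=2/3$, $b_W=12$, $b_I>0$, $\ell_W=C_a=\xi=0$, and a $\beta$ with $C_w=4$. Then $a>m$, $qm=2=\sigma'(1/2)$ and $\sigma(1/2)<1$. For every $\alpha$, the worker delegates, detects errors with probability $1/2$, and succeeds with probability $2/3=p_w$. Hence $Q=Q_0$ for all $\alpha$, and weak monotonicity does not suffice for Theorem 3.5.

**The slope condition.** The equation for $\psi_1$ is $\lambda(\psi_1(\beta))=C_v'(0)/(qm(\beta))$. If the right side crossed a level at which $\lambda$ is flat, every solution $\psi_1$ would jump. If it took a value skipped by $\lambda$, there would be no solution. Our condition on $\lambda$ excludes these two failures.

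## 5 Conclusions, limitations, and future work

The workflow theorem reduces to comparing a reservation value $M(\alpha)$ with the value $m(\beta)$ of manual work. Under the stated assumptions, the quality theorems reduce to the monotonicity of $\xi V+\kappa p_wr$.

Our comparison with the original argument rests on the statements and proof overview in [4, Section 3]. We have not compared it line by line with Section 6 of that paper, where individual calculations may coincide with ours. We do not treat its interventions or model extensions. The reservation value relies on a redone task having the same value as a fresh manual attempt, so partial re-execution is a natural next case to study.
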